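# On the Minimax-Optimal Neighborhood Exploration for Sampling Expander Graphs by Crawling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately an average over an expander graph can be estimated by crawling when every examined node costs one query, so that neighborhood exploration is paid for in full. Fix $d\ge3$ and $(d-1)^{-1/2}<\theta<1$. We consider graphs on which the correlations of the non-backtracking random walk decay at rate at most $\theta$, after low-degree nodes are padded to degree $d$. Among $d$-regular graphs, these are the ones whose nontrivial adjacency eigenvalues are at most $(d-1)\theta+1/\theta$ in absolute value. Given $\theta$ and a stationary seed, we prove that the minimax mean square error for the stationary mean of a unit-variance function is $(1+o(1))\frac{1+\theta}{(1-\theta)t}$ as the query budget $t$ grows. The minimum is over all adaptive crawlers and all estimators. It is attained by branching exploration with signed weights, designed so that the autocovariances cancel in the limit at every lag. We also obtain the sharp query complexity for bounded functions at high accuracy and high confidence. Finally, we prove that the simple, Metropolis-Hastings and non-backtracking walks are strictly suboptimal in the worst case, whatever the estimator, and remain so with exploration to any fixed depth.**

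## I. Introduction

Many networks can be measured only through an interface that returns the attributes and the neighbor list of one node at a time. Since queries are the scarce resource, the basic design problem is to decide which nodes to query and how to combine the answers. The usual solution is to average along a random walk. Traversal methods such as snowball sampling [1] are regarded with suspicion, because the variance of their sample mean can decay more slowly than the reciprocal of the sample size [2].

One line of research improves the trajectory of the walk. In particular, the non-backtracking random walk (NBRW) never has larger asymptotic variance than the simple random walk (SRW) [3], [4], and it mixes faster on regular expanders [5]. A second line uses the neighbors of the visited nodes. Building on [6], Lee, Xu and Eun [7] showed that Rao-Blackwellization, which replaces a sampled value by a neighborhood average, never increases the asymptotic variance of a reversible walk. They also pointed out that the queries spent on neighbors can cancel the gain, and proposed exploring only with some probability. This leaves open whether exploration is worth its full price and, if so, what form it should take.

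In this paper, we answer these questions in the minimax sense for expander graphs. For every degree parameter $d\ge3$ and every correlation decay rate $\theta$ above the Ramanujan value $(d-1)^{-1/2}$, we show that the best worst-case variance per query is
$$V(\theta)=\frac{1+\theta}{1-\theta}.$$
Our sampler combines non-backtracking paths with snowballs whose mean branching is close to $\theta^{-2}$ and whose last wave is only partly explored. A matching lower bound covers every adaptive crawler. We also find the exact minimax variance of crawlers that follow a path, which is strictly larger, and prove that exploration to a fixed depth cannot close the gap. Thus neighborhood exploration is *necessary* for minimax optimality, even at full price. All results assume a stationary seed and a known bound $\theta$, and are asymptotic in the budget.

The closest lower bound is due to Chierichetti and Haddadan [8]. It determines the query complexity in terms of the mixing time and average degree up to constant factors, which do not separate the samplers above. The closest estimator is due to Roch and Rohe [9], who studied generalized least squares on a given referral tree. They obtained the constant $V(a)$ when the autocorrelation is *exactly* $a^k$. Our weights are the least squares weights of that model, and our branching number is the Kesten-Stigum threshold [10], [2]. What is new is a tree on which these weights give the same variance for *every* autocorrelation that decays faster than $a^k$, together with the proof that no crawler does better.

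## II. Preliminaries

We first describe the graphs and their correlation structure, and then define the query model. Throughout, we fix $d\ge3$ and write
$$q=d-1,\qquad q^{-1/2}<\theta<1,\qquad \lambda=\frac{q\theta+1/\theta}{d}.$$
As $\theta$ varies, $\lambda$ takes all values in $(2\sqrt q/d,1)$. All proofs are given in the Appendix.

### A. Non-Backtracking Sampling along a Tree

Let $\mathcal G$ be a finite, connected, simple graph with $n$ nodes. Give node $i$ a set of $D(i)=\max\{d,\deg(i)\}$ *ports*, one for each incident edge and the rest idle. A walk that leaves through an edge port enters the neighbor through the port of the same edge. A walk that leaves through an idle port re-enters the same node through that port.

Let $\mathbf P$ be the transition matrix of the walk that leaves through a uniform port. It is reversible with respect to $\pi(i)\propto D(i)$. The NBRW starts from $\pi$, takes its first port uniformly, and afterwards chooses uniformly among the ports other than the one by which it entered. Let $\gamma_k(f)$ be the lag-$k$ autocovariance of a target function $f$ along the NBRW. We study the class
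$$\mathbb G(d,\theta)=\Big\{\mathcal G:\ \limsup_{k\to\infty}|\gamma_k(f)|^{1/k}\le\theta\ \text{ for all } f\Big\}.$$
Two cases are of particular interest.

- If the maximum degree is at most $d$, then $\pi$ is uniform. By Lemma 1 below, membership means that the nontrivial eigenvalues of $\mathbf P$ lie in $[-\lambda,\lambda]$.
- If the minimum degree is at least $d$, then $\mathbf P$ is the SRW. Membership holds whenever the second largest eigenvalue modulus of the usual NBRW is at most $\theta$.

Now let $T$ be a rooted tree of maximum degree at most $d$. To *sample along $T$*, place its root $o$ at a node $X_o\sim\pi$. Each placed vertex sends its children through distinct, uniformly chosen ports, avoiding its own entry port. This assigns a node $X_v$ to every $v\in T$. Define polynomials by
$$\phi_0=1,\qquad \phi_1(x)=x,\qquad q\phi_{k+1}(x)=dx\,\phi_k(x)-\phi_{k-1}(x).$$

*Lemma 1:* Let $\mathcal G\in\mathbb G(d,\theta)$. Each $X_v$ has law $\pi$, and $\mathrm{Cov}[f(X_u),f(X_v)]=\gamma_{\mathrm{dist}(u,v)}(f)$, where the distance is taken in $T$. There is a positive measure $\nu_f$ on $[-\lambda,\lambda]$ such that
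$$\gamma_k(f)=\int\phi_k\,d\nu_f,\qquad |\gamma_k(f)|\le(\theta^k+2k\theta^{k-1})\,\mathrm{Var}_\pi(f).\tag{1}$$
The nontrivial eigenvalues of $\mathbf P$ lie in $[-\lambda,\lambda]$. Conversely, this eigenvalue condition implies $\mathcal G\in\mathbb G(d,\theta)$ when the maximum degree is at most $d$. □

### B. Query Model and Minimax Error

A *sampler* knows $d$ and $\theta$ and receives a seed drawn from $\pi$. Thus any burn-in is left out of the budget. A query to node $i$ returns $f(i)$ and the identifiers of its neighbors. Identifiers are arbitrary. The sampler may query the seed or any node listed in an earlier answer. It may be adaptive and randomized, and after at most $t$ queries it outputs a number $\hat\mu$. The minimax error is
$$R_t=\inf_{\text{samplers}}\ \sup\Big\{\mathbb E\big[(\hat\mu-\mathbb E_\pi f)^2\big]:\ \mathcal G\in\mathbb G(d,\theta),\ \mathrm{Var}_\pi(f)\le1\Big\}.$$
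The supremum includes graphs much larger than $t$. The quantity $tR_t$ is the minimax counterpart of the cost-adjusted variance in [7].

## III. Cancelling Correlations by Neighborhood Exploration

### A. The Shape of the Exploration

Fix a design parameter $a\in(\theta,1)$. For a finite tree $T$, define the weights and their sum by
$$\omega_v=1-a(\deg_T(v)-1),\qquad W(T)=\sum_{v\in T}\omega_v=(1-a)|T|+2a.\tag{2}$$
As in Rao-Blackwellization, weight is moved from a vertex to its explored neighbors. Here the weight left at the vertex may be negative.

Let $N_k(T)$ count the ordered pairs of vertices at distance $k$, and let $C_k(T)$ be the sum of $\omega_u\omega_v$ over these pairs. By Lemma 1,
$$\mathrm{Var}\Big[\sum_{v\in T}\omega_vf(X_v)\Big]=\sum_{k\ge0}C_k(T)\gamma_k(f).\tag{3}$$
A path of positive length that ends at $v$ has $\deg_T(v)-1$ extensions there. Also, $\sum_v\deg_T(v)=N_1$ and $\sum_v\deg_T(v)^2=N_1+N_2$. Hence
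$$\begin{aligned}C_k&=N_k-2aN_{k+1}+a^2N_{k+2},\qquad k\ge1,\\ C_0&=(1+a)^2N_0-2a(1+a)N_1+a^2(N_1+N_2).\end{aligned}\tag{4}$$
Therefore all positive lags would disappear from (3) if $N_k$ were proportional to $a^{-k}$ for $k\ge1$. These are infinitely many conditions on the tree, but they can all be met in the limit.

Put $\beta=1/a$ and $b=\beta^2\in(1,q)$. Let $\xi$ take values in $\{\lfloor b\rfloor,\lceil b\rceil\}$ with mean $b$, and set
$$\tau=\frac1{1+\beta},\qquad c=\frac{\beta}{b-1},\qquad \kappa=\frac{\mathbb E[\xi(\xi-1)]}{b(b-1)}\ge1.$$
For $h\ge2$, construct a random tree $T_h$ as follows.

1. Starting at the root, lay down a path with $\lfloor(\kappa-1)cb^h\rfloor$ edges.
2. From the end of the path, grow $h$ generations of a branching process with offspring law $\xi$.
3. Keep each vertex of the last generation independently with probability $\tau$.

The maximum degree of $T_h$ is at most $d$. Write $n_h=\mathbb E|T_h|$.

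*Lemma 2:* We have $n_h=\kappa cb^h+O(1)$ and
$$\lim_{h\to\infty}\frac{\mathbb E N_k(T_h)}{n_h}=2\beta^{k-1}\quad\text{for every }k\ge1.$$
Moreover, $\mathbb EN_k(T_h)=O(\beta^kn_h)$ uniformly in $h$ and $k$. □

Each step has its own role. Branching at rate $b$ gives the correct exponential growth of $N_k$. Partial exploration of the last wave removes an oscillation between even and odd $k$. The initial path compensates for the variance of $\xi$.

### B. Unbiasedness and Variance Performance

The tree $T_h$ has finitely many possible shapes. For each $m$, fix a deterministic list $T^1,\dots,T^m$ in which the frequency of each shape is within $1/m$ of its probability. Given the budget $t$, take the largest $m$ with $\sum_j(|T^j|+h)\le t$.

Run the walk $\mathbf P$ from the seed, and let $O_1,\dots,O_m$ be its positions at times $0,h,2h,\dots$. Sample along $T^j$ from the root $O_j$, using fresh randomness for each $j$. This takes at most $t$ queries. The estimator is
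$$\hat\mu_t(f)=\frac{\sum_{j=1}^m\sum_{v\in T^j}\omega_vf(X_v)}{\sum_{j=1}^mW(T^j)}.\tag{5}$$

*Theorem 1:* Let $\theta<a<1$ and $\eta>0$. There are $h$, $t_0$ and $\varepsilon_0>0$, depending only on $d,\theta,a,\eta$, such that the following holds for all $t\ge t_0$, all $\mathcal G\in\mathbb G(d,\theta)$ and all $f$. The estimator (5) is unbiased for $\mathbb E_\pi f$, and
$$\big|t\,\mathrm{Var}[\hat\mu_t(f)]-V(a)\mathrm{Var}_\pi(f)\big|\le\eta\,\mathrm{Var}_\pi(f).\tag{6}$$
If $0\le f\le1$ and $0<\varepsilon\le\varepsilon_0$, then
$$\mathbb P\big[|\hat\mu_t(f)-\mathbb E_\pi f|\ge\varepsilon\big]\le2\exp\Big(-\frac{2t\varepsilon^2}{V(a)+\eta}\Big).\tag{7}$$
□

Up to $\eta$, the variance depends on the graph and the function only through $\mathrm{Var}_\pi(f)$. No autocovariance needs to be estimated in order to assess the error.

When $\pi$ is not uniform, the uniform mean $\bar f$ can be estimated by the usual ratio $\hat\mu_t(f/D)/\hat\mu_t(1/D)$. Its error equals $\hat\mu_t(\tilde f)$, where $\tilde f=(f-\bar f)/(n\pi)$, times a factor that tends to one in probability on each fixed graph. Theorem 1 applied to $\tilde f$ thus describes its leading term.

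## IV. The Limits of Crawling: Optimality and the Need for Exploration

### A. A Matching Bound for All Samplers

We need graphs in $\mathbb G(d,\theta)$ on which each query reveals little. We obtain them as random lifts of graphs of large girth. Paredes [11, Theorem 1.10] proved that for every $d\ge3$ and $\epsilon>0$ there are arbitrarily large $d$-regular graphs $H$ with girth $\Omega(\log|H|)$ and nontrivial adjacency eigenvalues at most $2\sqrt q+\epsilon$ in absolute value. Fix such a sequence with $2\sqrt q+\epsilon\le d\lambda$.

Let $\Gamma$ be a finite abelian group. Give the edges of $H$ independent labels $\Delta_{ij}=-\Delta_{ji}\in\Gamma$ with a common symmetric law. The *lift* has the nodes $(i,\alpha)$ with $i\in H$ and $\alpha\in\Gamma$. It joins $(i,\alpha)$ to $(j,\alpha+\Delta_{ij})$ for each edge $ij$ of $H$.

*Lemma 3:* Let $q^{-1/2}<a<\theta$. Fix $\Gamma$ and a label law with $|\mathbb E\chi(\Delta)|\le a$ for every nontrivial character $\chi$. Then the lift belongs to $\mathbb G(d,\theta)$ with probability tending to one as $|H|\to\infty$. □

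On these lifts we can make the sampler observe a Markov chain indexed by a tree. Each new query then carries essentially the same Fisher information, wherever it is made. This gives our main result.

*Theorem 2:* For every $d\ge3$ and $q^{-1/2}<\theta<1$,
$$\lim_{t\to\infty}tR_t=\frac{1+\theta}{1-\theta}.$$
The lower bound holds already for $d$-regular graphs and two-valued functions. The upper bound is attained by (5), with $a\downarrow\theta$ and $h\to\infty$ sufficiently slowly. □

The same constant governs high-confidence estimation. Let $t^*(\varepsilon,\delta)$ be the least budget with which some sampler guarantees $\mathbb P[|\hat\mu-\mathbb E_\pi f|>\varepsilon]\le\delta$ for all $\mathcal G\in\mathbb G(d,\theta)$ and all $f$ with values in $[0,1]$.

*Theorem 3:* For fixed $d$ and $\theta$, as $\varepsilon$ and $\delta$ both tend to zero,
$$t^*(\varepsilon,\delta)=(1+o(1))\,\frac{1+\theta}{1-\theta}\cdot\frac{\ln(1/\delta)}{2\varepsilon^2}.$$
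□

For comparison, the Hoeffding bound of León and Perron [12] for reversible walks has the strictly larger factor $(1+\lambda)/(1-\lambda)$.

### B. Random Walks and Bounded Exploration Are Not Enough

We next ask whether the branching in Section III can be avoided. We classify samplers by their behavior on $d$-regular graphs of girth greater than $2t+1$, where the set $S$ of queried nodes is a tree.

- A *path sampler* always queries a new neighbor of the node it queried last.
- A sampler has *growth $(A,\rho)$* if $\mathbb EN_k(S)\le A\rho^kt$ for all $k$, on every such graph and for every function and seed.

Neither definition restricts the estimator or forbids adaptive choices.

*Theorem 4:* (i) If the infimum defining $R_t$ is restricted to path samplers, then $tR_t$ converges to
$$V_{\rm path}=\frac{d-2}{d}\cdot\frac{1+\lambda}{1-\lambda}=V(\theta)\cdot\frac{q-1}{q+1}\cdot\frac{q\theta+1}{q\theta-1}>V(\theta).\tag{8}$$
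This value is attained by the sample mean of the NBRW.

(ii) Fix $A>0$ and $0<\rho<1/\theta$. If the infimum is restricted to samplers of growth $(A,\rho)$, then $\liminf_{t\to\infty}tR_t>V(\theta)$. □

As an example, consider the SRW, which on regular graphs coincides with the Metropolis-Hastings walk. On the $d$-regular tree, its distance from the starting point has positive drift. Hence its expected number of visits to any one sphere around that point is bounded by a constant. Applying this at each first visit shows that the SRW has growth $(A,1)$ for some $A$. The same is clear for the NBRW.

Querying any nodes within a fixed distance of the trajectory changes only $A$. Part (ii) therefore covers these walks together with the Rao-Blackwellized estimators of [7], for any exploration probabilities, and their iterates to any fixed depth. In contrast, the trees of Lemma 2 have growth rate $1/a$, which approaches $1/\theta$.

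## V. Numerical Comparison

Table I evaluates the constants in the limit $\theta\downarrow q^{-1/2}$, that is, for nearly Ramanujan graphs. The entries come from the formulas and are not simulation results. The SRW column is the classical variance bound per step.

**Table I. Worst-case variance constants.**

| $d$ | SRW, $\frac{1+\lambda}{1-\lambda}$ | Best path sampler, $V_{\rm path}$ | Best sampler, $V(\theta)$ |
|---|---|---|---|
| 3 | 33.97 | 11.32 | 5.83 |
| 4 | 13.93 | 6.96 | 3.73 |
| 8 | 4.91 | 3.68 | 2.22 |
| 20 | 2.55 | 2.29 | 1.60 |

By (8), the ratio $V_{\rm path}/V(\theta)$ decreases from $1+2\sqrt q/d$ to $1$ as $\theta$ increases. Exploration is thus most valuable on sparse, rapidly mixing graphs. For large $d$ or slow mixing, our results instead certify that the NBRW is nearly minimax among all crawlers. The comparison concerns the worst case only. For a weakly correlated function, the NBRW can be better than (5).

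## VI. Conclusion

We have determined the asymptotic minimax error and the sharp high-confidence query complexity of crawling the expander classes $\mathbb G(d,\theta)$ from a stationary seed. The optimum is attained by branching exploration, and no standard random walk with exploration of fixed depth attains it. The corresponding constants remain to be determined when a neighbor's value can be read at a discount, and when only a one-sided spectral gap is known.

## Appendix

### A. Proof of Lemma 1

Let $T$ be finite with at least two vertices. Any admissible assignment of nodes and ports to $T$ has probability
$$\frac1{\sum_iD(i)}\prod_{v\in T}\frac1{(D(X_v)-1)_{\deg_T(v)-1}},$$
where $(y)_j$ is the falling factorial. This expression does not depend on the root. Re-rooting at $u$ shows that $X_u\sim\pi$ and that the path from $u$ to $v$ is sampled as an NBRW. This proves the first assertion.

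For $x\in[-1,1]$, let $r,r'$ be the roots of $qr^2-dxr+1=0$, with $|r|\ge|r'|$. The recurrence gives
$$\phi_k(x)=r^k+(x-r)\sum_{j=0}^{k-1}r^j(r')^{k-1-j},\qquad \phi_k(-x)=(-1)^k\phi_k(x).$$
For $|x|\le2\sqrt q/d$ we have $|r|=q^{-1/2}$. On $[2\sqrt q/d,1]$, both roots are positive, $r(x)$ is increasing, $r(\lambda)=\theta$, and $x-r=(1/r-r)/d\ge0$. Consequently,
$$|\phi_k(x)|\le\theta^k+2k\theta^{k-1}\quad\text{for }|x|\le\lambda,\tag{9}$$
$$\phi_k(x)\ge r(x)^k\quad\text{for }2\sqrt q/d\le x\le1.\tag{10}$$

We next recall the spectral representation of radial covariances [13]. Let $\mathbf M$ be the neighbor-averaging operator on the infinite $d$-regular tree $\mathbb T$. Then $\phi_k(\mathbf M)$ averages over the sphere of radius $k$. Let $F$ be a centered field on $\mathbb T$ with covariance $\gamma_{\mathrm{dist}(u,v)}$. For a polynomial $g$, put $\Lambda(g)=\mathbb E[F(o)\,g(\mathbf M)F(o)]$. Radial kernels commute with $\mathbf M$, so
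$$\mathrm{Cov}[g(\mathbf M)F(u),g(\mathbf M)F(v)]=\Lambda(g^2\phi_{\mathrm{dist}(u,v)}).\tag{11}$$
In particular $\Lambda(g^2)\ge0$. Also $|\Lambda(x^j)|\le\gamma_0$ for all $j$. By Hamburger's moment theorem, $\Lambda$ is integration against a positive measure $\nu$ on $[-1,1]$, and $\gamma_k=\int\phi_k\,d\nu$.

Apply this to $F(v)=f(X_v)-\mathbb E_\pi f$, sampled along $\mathbb T$. If $\nu$ had mass outside $[-\lambda,\lambda]$, then (9) and (10) for even $k$ would give $\limsup|\gamma_k|^{1/k}>\theta$. This proves (1). For centered $f$, it follows that $|\langle f,\mathbf Pf\rangle_\pi|=|\gamma_1|\le\lambda\gamma_0$, which is the eigenvalue bound.

Finally, if $D\equiv d$, sampling along $\mathbb T$ uses every port at every vertex. Hence $\mathbf M(f\circ X)=(\mathbf Pf)\circ X$, and $\gamma_k=\langle f,\phi_k(\mathbf P)f\rangle_\pi$ for centered $f$. The converse now follows from (9). ∎

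### B. Proof of Lemma 2

Since $\tau+1/(b-1)=c$, the branching part has expected size $cb^h+O(1)$. This gives $n_h$.

The number of ordered pairs at distance $k\ge1$ in which one vertex is an ancestor of the other is twice the number of vertices of depth at least $k$. It lies between $2(|T_h|-q^k)$ and $2|T_h|$.

To count the other pairs, consider a vertex $v$ born in generation $h-j$. Let $Z_j(z)$ be the expected sum of $z^{\mathrm{dist}(v,u)}$ over the retained vertices $u$ of its subtree, including $v$ if it is retained. Then
$$Z_0=\tau,\qquad Z_{j+1}=1+bzZ_j.$$
Grouping the pairs by their last common ancestor, their expected numbers have the generating function
$$\mathbb E[\xi(\xi-1)]\,z^2\sum_{j=0}^{h-1}b^{h-1-j}Z_j^2=b^h\kappa(b-1)z^2\sum_{j=0}^{h-1}b^{-j}Z_j^2.\tag{12}$$
For $0\le z<1/b$, the $Z_j$ are bounded. Put $S_1=\sum_{j\ge0}b^{-j}Z_j$ and $S_2=\sum_{j\ge0}b^{-j}Z_j^2$. The recursion gives
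$$S_1=c+zS_1,\qquad S_2=\tau^2+\frac1{b-1}+2zS_1+bz^2S_2.$$
As $\tau^2+1/(b-1)=2c/(\beta+1)$, we obtain
$$(1-\beta^2z^2)S_2=\frac{2c}{\beta+1}+\frac{2cz}{1-z}=\frac{2c(1+\beta z)}{(\beta+1)(1-z)}.$$
The factor $1+\beta z$ cancels. Thus the coefficients of (12), divided by $b^h$, increase with $h$ to those of
$$\frac{2\kappa c(\beta-1)z^2}{(1-z)(1-\beta z)}=\sum_{k\ge1}2\kappa c(\beta^{k-1}-1)z^k.$$
Adding the ancestor pairs proves both the limit and the uniform bound. ∎

### C. Proof of Theorem 1

The weights are deterministic and each sample has law $\pi$, so (5) is unbiased. Write $\gamma_0=\mathrm{Var}_\pi(f)$ and
$$Y_j=\sum_{v\in T^j}\omega_v\big(f(X_v)-\mathbb E_\pi f\big),\qquad W=\sum_jW(T^j).$$
By Lemma 2 and (4), $\mathbb EC_0(T_h)/n_h\to1-a^2$, while $\mathbb EC_k(T_h)/n_h\to0$ for $k\ge1$. These ratios are $O(\beta^k)$, and $\beta\theta<1$. Hence (1), (3) and dominated convergence give
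$$\Big|\sum_j\mathbb EY_j^2-(1-a^2)mn_h\gamma_0\Big|\le\big(e_hmn_h+O_h(1)\big)\gamma_0,\tag{13}$$
where $e_h\to0$, and neither error term depends on $\mathcal G$ or $f$. Also,
$$W=m\big((1-a)n_h+2a\big)+O_h(1),\qquad t=m(n_h+h)+O_h(1).\tag{14}$$

Given the roots, the $Y_j$ are independent. The function $\mathbb E[Y_j\mid O_j=\cdot\,]$ is centered and has squared $L^2(\pi)$ norm at most $\mathbb EY_j^2$. Therefore
$$|\mathbb EY_iY_j|\le\lambda^{h|i-j|}(\mathbb EY_i^2\,\mathbb EY_j^2)^{1/2}.$$
The cross terms sum in absolute value to at most $\frac{2\lambda^h}{1-\lambda^h}\sum_j\mathbb EY_j^2$. Since $h/n_h\to0$ and $(1-a^2)/(1-a)^2=V(a)$, taking first $h$ and then $t$ large proves (6).

For (7), we use the operator method that is standard for Markov chain tail bounds [12]. There is a constant $B$, depending only on $a$ and $h$, with $|Y_j|\le B$. Assume $\lambda^h\le1/4$ and $0<sB\le\ln2$. Let $E_j$ denote both the function $\mathbb E[e^{sY_j}\mid O_j=\cdot\,]$ and multiplication by it.

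Let $\Pi$ be the projection onto the constants, and put $\mathbf J=\Pi+\lambda^{h/2}(\mathbf I-\Pi)$. Then $\mathbf P^h=\mathbf J\mathbf U\mathbf J$ with $\|\mathbf U\|\le1$, so
$$\mathbb Ee^{s\sum_jY_j}=\langle1,E_1\mathbf P^hE_2\cdots\mathbf P^hE_m1\rangle_\pi\le\prod_j\|\mathbf JE_j\mathbf J\|.$$
Take a unit vector whose constant and centered parts have norms $x$ and $y$. The quadratic form of the positive operator $\mathbf JE_j\mathbf J$ on this vector is at most
$$x^2\,\mathbb E_\pi E_j+2\lambda^{h/2}xy\|E_j-1\|_\pi+\tfrac12y^2\le\mathbb E_\pi E_j+2\lambda^h\|E_j-1\|_\pi^2.$$
Here we used $\mathbb E_\pi E_j\ge1$. Moreover,
$$\mathbb E_\pi E_j\le1+\tfrac12s^2e^{sB}\mathbb EY_j^2,\qquad \|E_j-1\|_\pi^2\le s^2e^{2sB}\mathbb EY_j^2.$$
Let $Q$ be the upper bound on $\sum_j\mathbb EY_j^2$ given by (13) and $\gamma_0\le1/4$. Then
$$\ln\mathbb Ee^{s\sum_jY_j}\le\tfrac12s^2e^{2sB}(1+4\lambda^h)Q.$$
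Choose $s=\varepsilon W/Q=O(\varepsilon)$. Markov's inequality bounds the upper tail by
$$\exp\Big(-\frac{\varepsilon^2W^2}{Q}\Big[1-\tfrac12e^{2sB}(1+4\lambda^h)\Big]\Big).$$
Take $h$ large, then $t_0$ large and $\varepsilon_0$ small. By (13) and (14), $W^2/(Qt)$ is then arbitrarily close to $4/V(a)$, and the bracket is arbitrarily close to $1/2$. Applying the same bound to $1-f$ proves (7). ∎

### D. Proof of Lemma 3

We adapt to biased labels the trace method used for uniform signings in [14], [15]. The spectrum of the walk on the lift is the union, over characters $\chi$, of the spectra of the Hermitian matrices $\mathbf P_\chi$ with entries $\chi(\Delta_{ij})/d$ on the edges of $H$. The trivial character gives the spectrum of $H$. Fix a nontrivial $\chi$.

Let $\ell=\lfloor(\mathrm{girth}(H)-1)/2\rfloor$ and $\mathbf B=dq^{\ell-1}\phi_\ell(\mathbf P_\chi)$. The entry $\mathbf B(i,j)$ is the sum, over non-backtracking paths of length $\ell$ from $i$ to $j$, of the product of $\chi(\Delta)$ along the path. If $\mathbf P_\chi$ has an eigenvalue outside $[-\lambda,\lambda]$, then (10) gives
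$$\mathrm{tr}\,\mathbf B^{2m}\ge(q\theta)^{2\ell m}\quad\text{for every }m\ge1.$$

Expand this trace as a sum over closed sequences of $2m$ paths. Suppose that a sequence uses $e$ distinct edges, of which $e_1$ are traversed exactly once. Its expected contribution has modulus at most $a^{e_1}$. Also $e\le e_1+(2\ell m-e_1)/2$. Since $\sqrt q<qa$,
$$q^ea^{e_1}\le(qa)^{2\ell m}.$$

As $2\ell$ is less than the girth, each path is simple, and two paths are either disjoint or meet in a single subpath. For each pair of paths, record the positions in both paths of the endpoints of this subpath, if it exists. There are at most $(\ell+2)^{8m^2}$ possible records.

A record determines all coincidences between vertices. It therefore determines $e$, $e_1$, and the destination of each step that reuses an edge. Every other step has at most $q$ choices, except that the first step of a path has at most $d\le2q$. So at most $|H|4^mq^e$ sequences share a record.

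By Markov's inequality, the probability of an eigenvalue outside $[-\lambda,\lambda]$ is at most
$$|H|\,4^m(\ell+2)^{8m^2}(a/\theta)^{2\ell m}.$$
Since $\ell=\Omega(\log|H|)$, this tends to zero for a sufficiently large fixed $m$. A union bound over $\chi$ shows that, with probability tending to one, all nontrivial eigenvalues of the lift lie in $[-\lambda,\lambda]$. The lift is then connected, and Lemma 1 completes the proof. ∎

### E. Proofs of Theorems 2 and 3

Both upper bounds follow from Theorem 1 by letting $a\downarrow\theta$ and $\eta\downarrow0$. For the lower bounds, fix $a\in(q^{-1/2},\theta)$.

*Reduction to a tree.* Give the node $(i,\alpha)$ of a lift the identifier $(i,\alpha+U_i)$, where the $U_i$ are independent and uniform in $\Gamma$. List neighbors in the order of their identifiers. For large $H$, a ball of fixed radius around the seed is a tree, and it contains one node $(i,\alpha_i)$ over each $i$ in the corresponding ball of $H$.

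The $\alpha_i$ form a Markov chain on this tree, with uniform marginals and increments distributed as $\Delta$. The identifiers are independent of the $\alpha_i$, so they serve only as auxiliary randomness. In effect, the sampler grows a subtree of $\mathbb T$ one vertex at a time and observes the value at each new vertex.

We use the van Trees inequality [16]. Suppose that a smooth family of laws has Fisher information at most $I$ for $\mu$ in an interval. Give $\mu$ a smooth prior density that vanishes at the endpoints and has finite Fisher information $J$. Then every estimator has Bayes mean square error at least $1/(I+J)$. The sampler's decision rules do not depend on $\mu$. Hence the information in its transcript is the sum of the expected conditional informations of the successive values.

*Mean square error.* Take $\Gamma=\{0,\dots,L-1\}$ under addition modulo $L$. Let $\Delta$ be $0$ with probability $a$ and uniform otherwise, so that Lemma 3 applies. Let $f(i,\alpha)$ be the indicator of $\alpha<\lfloor\mu L\rfloor$. Its mean is within $1/L$ of $\mu$.

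Keep $t$ fixed and let first $|H|$ and then $L$ tend to infinity. Up to a vanishing error in total variation, uniform in $\mu$ and in the sampler, we obtain the following experiment. The root value is Bernoulli$(\mu)$. Given the past, a newly queried value equals one with probability
$$p=(1-a)\mu+a\cdot(\text{value of its parent}).\tag{15}$$
We may clip the estimate to $[0,1]$. The loss is then bounded, so this error and the event that the lift is outside $\mathbb G(d,\theta)$ are both negligible. A lower bound valid for all strategies in the experiment therefore holds for all samplers on the graphs.

The conditional Fisher information in (15) is $(1-a)^2/(p(1-p))$. At $\mu=1/2$, it equals $4/V(a)$ for both values of the parent. Given $\eta>0$, choose a prior supported so close to $1/2$ that $I\le t(4/V(a)+\eta)+O(1)$. Its information $J$ does not depend on $t$.

The van Trees inequality now shows that $t$ times the minimax error for indicators has lower limit at least $V(a)/4$. Since $\mathrm{Var}_\pi(2f)\le1$, we get $\liminf tR_t\ge V(a)$. Letting $a\uparrow\theta$ proves Theorem 2.

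*High confidence.* Let $\mathbb Q_\mu$ be the law of the transcript in the same experiment. We may assume that exactly $t$ distinct nodes are queried. Under $\mathbb Q_{1/2}$, one of the events $\{\hat\mu\le1/2\}$ and $\{\hat\mu\ge1/2\}$ has probability at least $1/2$. By symmetry, suppose it is the first. Put $\mu=1/2+(1+\eta)\varepsilon$, so that this event is a failure under $\mathbb Q_\mu$.

The log-likelihood ratio $\ln(d\mathbb Q_{1/2}/d\mathbb Q_\mu)$ is a sum of $t$ terms of size $O(\varepsilon)$. Under $\mathbb Q_{1/2}$, the first has mean $O(\varepsilon^2)$. By (15), each later term has conditional mean $2(1+\eta)^2\varepsilon^2/V(a)+O(\varepsilon^3)$. Chebyshev's inequality for the centered sum shows that, with probability at least $3/4$, the log-likelihood ratio is at most
$$M=\frac{2(1+\eta)^2t\varepsilon^2}{V(a)}+O(t\varepsilon^3+\varepsilon\sqrt t).$$
Thus $\mathbb Q_\mu[\hat\mu\le1/2]\ge e^{-M}/4$. Transferring this bound to the lifts gives $\ln(1/(4\delta))\le M$. As $\varepsilon,\delta\to0$, this forces $t\varepsilon^2\to\infty$, so the error term in $M$ is $o(t\varepsilon^2)$. Letting $\eta\downarrow0$ and $a\uparrow\theta$ proves Theorem 3. ∎

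### F. Proof of Theorem 4

Again let $a\in(q^{-1/2},\theta)$. Let $Y$ be the centered Gaussian field on $\mathbb T$ with covariance $\mathbf K(u,v)=a^{\mathrm{dist}(u,v)}$. For a nonzero polynomial $g$, let $\boldsymbol\Sigma$ be the covariance of $F=g(\mathbf M)Y$, and put $\sigma^2=\boldsymbol\Sigma(o,o)$.

Every finite section $\boldsymbol\Sigma_S$ is nonsingular. Indeed, $\mathbf K$ is strictly positive definite. Also $g(\mathbf M)$ is injective on finitely supported functions, as one sees by evaluating $\deg g$ steps beyond a farthest point of the support.

*Claim.* Consider a sampler with budget $t$. Suppose that $\mathbb E[\mathbf 1^\top\boldsymbol\Sigma_S^{-1}\mathbf 1]\le I$ on every $d$-regular graph of girth greater than $2t+1$, for every function and seed. Then its worst-case error is at least $1/(J_0+\sigma^2I)$, where $J_0$ is an absolute constant.

To prove the claim, take $\Gamma=\{\pm1\}^L$, with labels whose coordinates are independent with mean $a$. Lemma 3 applies. Let $y_l$ be the function on the lift that returns the $l$th coordinate of $\alpha$. Let $\zeta_1,\dots,\zeta_L$ be independent standard Gaussians. For $\sigma'>\sigma$, set
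$$y=L^{-1/2}\sum_l\zeta_ly_l,\qquad f=\mu+g(\mathbf P)y/\sigma'.$$
The functions $g(\mathbf P)y_l$ belong to distinct nontrivial characters, so they are centered and orthogonal. In particular $\mathbb E_\pi f=\mu$.

The squared norm of each $g(\mathbf P)y_l$ is an average over $H$ of bounded local functions of the independent labels, with mean $\sigma^2$. Hence $\mathrm{Var}_\pi(f)\to(\sigma/\sigma')^2<1$ in probability, as first $|H|$ and then $L$ tend to infinity.

On the ball of radius $t+\deg g$ around the seed, $y$ is Gaussian given the $\alpha_i$. By the law of large numbers, its conditional covariance tends to the corresponding nonsingular section of $\mathbf K$. The observable values thus converge in total variation to $\mu+F/\sigma'$.

In this Gaussian experiment, the conditional information of each new value is the increment of $(\sigma')^2\mathbf 1^\top\boldsymbol\Sigma_S^{-1}\mathbf 1$. The total information is therefore at most $(\sigma')^2I$. Use a fixed prior on $[-1,1]$, clip the estimate to this interval, and argue as in Appendix E. Letting $\sigma'\downarrow\sigma$ proves the claim.

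*Part (i).* The recurrence gives $\sum_{k\ge0}\phi_k(x)z^k=(q-xz)/(q-dxz+z^2)$. For $|z|=1$ and $|x|<1$, it follows that
$$\psi(x,z):=\sum_{k\in\mathbb Z}\phi_{|k|}(x)z^k=\frac{(q^2-1)(1-x^2)}{|q-dxz+z^2|^2},\qquad \psi(x,1)=\frac{d-2}d\cdot\frac{1+x}{1-x}.$$
By (1), $t$ times the variance of the NBRW mean converges to $\int\psi(x,1)\,d\nu_f$, uniformly over the class when $\mathrm{Var}_\pi(f)\le1$. This is at most $\psi(\lambda,1)=V_{\rm path}$.

For the lower bound, let $\nu$ represent the covariance $a^k$ as in Appendix A, and put $\lambda_a=(qa+1/a)/d$. The argument there shows that $\nu$ is supported in $[-\lambda_a,\lambda_a]$. Moreover, $\lambda_a$ belongs to the support. Otherwise, since $\phi_k\le0$ on $[-1,-2\sqrt q/d]$ for odd $k$, the bound (9) would give $a^k=O(k\tilde a^k)$ along odd $k$ for some $\tilde a<a$.

Take $g(x)=(1+x)^m$. By (11), the restriction of $F$ to a line has the positive, continuous spectral density $s(z)=\int\psi(x,z)g(x)^2\,d\nu(x)$. The measures $g^2\nu/\sigma^2$ concentrate at $\lambda_a$, so $s(1)/\sigma^2\to\psi(\lambda_a,1)$ as $m\to\infty$.

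For a path $S$ with $t$ vertices, $\boldsymbol\Sigma_S$ is a Toeplitz section with symbol $s$. The inverse of a compression of a positive operator is bounded above by the compression of its inverse. Fejér's theorem for the symbol $1/s$ therefore gives
$$\mathbf 1^\top\boldsymbol\Sigma_S^{-1}\mathbf 1\le t/s(1)+o(t).$$
Shorter paths carry no more information. The claim yields the lower bound $s(1)/\sigma^2$. Let $m\to\infty$ and then $a\uparrow\theta$. The second expression in (8) follows by substituting for $\lambda$, and the strict inequality follows from $1<q\theta<q$.

*Part (ii).* Choose $m\ge1$ with $(m+1)A(\rho\theta)^{m+1}\le q^{-1/2}$. Let $\boldsymbol\Psi(u,v)=ka^k$ when $k=\mathrm{dist}(u,v)\le m$, and let it be zero otherwise. The operator
$$\mathbf K^{-1}=\frac{(1+qa^2)\mathbf I-ad\,\mathbf M}{1-a^2}$$
inverts the kernel $\mathbf K$. Both $\mathbf K^{-1}$ and $\boldsymbol\Psi$ are polynomials in $\mathbf M$. Take $g(\mathbf M)=\mathbf I+\frac\epsilon2\boldsymbol\Psi\mathbf K^{-1}$ for a small $\epsilon>0$. Then
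$$\boldsymbol\Sigma=\mathbf K+\epsilon\boldsymbol\Psi+\tfrac14\epsilon^2\boldsymbol\Psi\mathbf K^{-1}\boldsymbol\Psi,\qquad\sigma^2=1+O(\epsilon^2).$$
The implicit constants here and below are uniform in $S$, $t$ and $a\in(q^{-1/2},\theta)$.

For a subtree $S$, the matrix $(1-a^2)(\mathbf K_S)^{-1}$ has diagonal entries $1+a^2(\deg_S(v)-1)$, entries $-a$ on the edges, and zeros elsewhere. Thus $(\mathbf K_S)^{-1}$ has bounded norm, and $(\mathbf K_S)^{-1}\mathbf 1=\omega/(1+a)$ with $\omega$ as in (2). A Neumann expansion gives
$$\mathbf 1^\top\boldsymbol\Sigma_S^{-1}\mathbf 1=\frac{W(S)}{1+a}-\frac{\epsilon}{(1+a)^2}\sum_{k=1}^mka^kC_k(S)+O(\epsilon^2t).$$
By (4), the sum telescopes:
$$\sum_{k=1}^mka^kC_k=aN_1-(m+1)a^{m+1}N_{m+1}+ma^{m+2}N_{m+2}.$$
By the growth assumption and the choice of $m$, its expectation is at least $2a(\mathbb E|S|-1)-at$. For small $\epsilon$, the resulting upper bound on the information is increasing in $\mathbb E|S|$, which is at most $t$. The claim therefore applies with
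$$\sigma^2I=t\Big(\frac1{V(a)}-\frac{\epsilon a}{(1+a)^2}+O(\epsilon^2)\Big)+O(1).$$
Fix $\epsilon$ so small that the bracket is at most $1/V(a)-c_0$, where $c_0>0$ does not depend on $a$. Letting $t\to\infty$ and then $a\uparrow\theta$ gives $\liminf tR_t>V(\theta)$. ∎

## References

[1] L. A. Goodman, "Snowball sampling," *Annals of Mathematical Statistics*, vol. 32, no. 1, pp. 148–170, 1961.

[2] K. Rohe, "Network driven sampling; a critical threshold for design effects," arXiv:1505.05461.

[3] R. M. Neal, "Improving asymptotic variance of MCMC estimators: Non-reversible chains are better," Technical Report 0406, University of Toronto, 2004.

[4] C.-H. Lee, X. Xu, and D. Y. Eun, "Beyond random walk and Metropolis-Hastings samplers: Why you should not backtrack for unbiased graph sampling," in *ACM SIGMETRICS*, 2012.

[5] N. Alon, I. Benjamini, E. Lubetzky, and S. Sodin, "Non-backtracking random walks mix faster," *Communications in Contemporary Mathematics*, vol. 9, no. 4, pp. 585–603, 2007.

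[6] I. W. McKeague and W. Wefelmeyer, "Markov chain Monte Carlo and Rao-Blackwellization," *Journal of Statistical Planning and Inference*, vol. 85, pp. 171–182, 2000.

[7] C.-H. Lee, X. Xu, and D. Y. Eun, "On the Rao-Blackwellization and its application for graph sampling via neighborhood exploration," in *IEEE INFOCOM*, 2017.

[8] F. Chierichetti and S. Haddadan, "On the complexity of sampling vertices uniformly from a graph," in *ICALP*, 2018.

[9] S. Roch and K. Rohe, "Generalized least squares can overcome the critical threshold in respondent-driven sampling," arXiv:1708.04999.

[10] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton-Watson processes," *Annals of Mathematical Statistics*, vol. 37, no. 6, pp. 1463–1481, 1966.

[11] P. Paredes, "Spectrum preserving short cycle removal on regular graphs," arXiv:2002.07211, version of Feb. 2020.

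[12] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Annals of Applied Probability*, vol. 14, no. 2, pp. 958–970, 2004.

[13] J.-P. Arnaud, "Stationary processes indexed by a homogeneous tree," *Annals of Probability*, vol. 22, no. 1, pp. 195–218, 1994.

[14] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, no. 5, pp. 495–519, 2006.

[15] S. Mohanty, R. O'Donnell, and P. Paredes, "Explicit near-Ramanujan graphs of every degree," in *ACM STOC*, 2020.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
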